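# PushPush with Uniformly Random Slides is EXPTIME-complete in 2D

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Push-1 a pushed block moves one cell, and in PushPush it slides as far as it can. We study the puzzle between the two, in which the block slides a random distance. A robot pushes one unit block at a time on a rectangular board with no fixed blocks, and sees where each block stops. When the distance is uniform over the block's free range, deciding whether the robot can reach its goal with probability at least 1/2 is EXPTIME-complete. It is even EXPTIME-hard to tell probability at least 1−ε from probability at most ε. When instead the block stops on each cell with probability 1/2, comparing the best probability with a threshold given in binary is EXPTIME-complete. Under both rules, deciding whether the robot can succeed with probability exactly 1 is only PSPACE-complete.

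## 1 Introduction

Pushing-block puzzles ask whether a robot can reach a goal by shoving obstacles out of its way. Their study goes back to Wilfong [Wil91] and, for unit squares, to Dhagat and O'Rourke [DO92]. Demaine, Demaine, and O'Rourke [DDO00a] sorted these puzzles by seven characteristics, one of which is how far a pushed block travels. It may move the minimal amount (Push-1) or the maximal amount (PushPush). They proved both puzzles NP-hard in 2D [DDO00a, DDO00b], extending a 3D result for PushPush [OS99]. Both extremes are now settled. PushPush is PSPACE-complete [DHH04], and so is Push-1 [DL25, MIT25].

Maximal sliding was studied in [DDO00a] as a way to take control from the robot, in the hope of reaching a tractable puzzle. Yet a PushPush robot still knows exactly where a block will stop. We ask what happens when it does not, because the block stops at random somewhere between the two extremes. We know of no earlier study of this question.

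The puzzle becomes EXPTIME-complete. It therefore has no polynomial-time algorithm, with no complexity assumption needed, and it is harder than both extremes unless PSPACE = EXPTIME.

General planning with random outcomes is known to be EXPTIME-complete [Lit97], even if success with probability 1 is demanded [Rin04]. A version of Angry Birds with an unpredictable environment is also EXPTIME-hard [SRG18]. In such proofs, chance stands in for an opponent. Our robot, however, can always turn a short slide into a long one by pushing again, so an opponent who picks the distances merely plays PushPush. In fact we show that winning with probability 1 can be decided in polynomial space. Our reduction works instead by balancing two doubly exponentially small probabilities.

Several ingredients are borrowed:

- Walls made of 2×2 clusters, and locks in which a key block stops another block, come from [OS99, DDO00a].
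- Pieces that circulate and act as stoppers for one another appear in the study of Atomix [HS04].
- Our No-Return gadget and Exit component play the roles of the no-reverse and opening gadgets of [DDO00b, ACD+22].
- Building a crossover out of doors is an idea of [ABD+20].
- Section 8 contracts cycles in the manner of algorithms for optimum branchings [Edm67, Lov85].

We prove every gadget property that we use.

## 2 Problem Classification

A *board* is a rectangle of cells, some of them holding blocks, with a start cell $s$ and a goal cell $t$. Nothing may leave the rectangle. The robot may step to an adjacent empty cell. It may also push an adjacent block, provided that the block's *free range* $r$, the number of consecutive empty cells beyond it, is at least 1. The robot then takes the block's cell, and the block slides between 1 and $r$ cells. We consider two laws for this distance.

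1. *Uniform:* all $r$ distances are equally likely.
2. *Geometric:* the block stops with probability 1/2 on each cell it enters, and with certainty on the last cell of its range.

Distances are drawn independently, and the robot sees each outcome before its next move. The *value* of a board is the largest probability with which the robot can reach $t$.

A board defines a finite Markov decision process of exponential size. Its value is attained, and can be computed by linear programming [Put94]. Comparing the value with a rational number is thus in EXPTIME.

**Lemma 1.** *From any outcome of a push, the robot can produce with certainty the configuration that the longest slide would have produced.*

**Proof:** It follows the block, pushing until the block can go no farther, and then walks back. ∎

Hence the robot can win against all outcomes exactly when the board is solvable in PushPush. Also, a Push-1 robot can imitate any slide, and every Push-1 solution has positive probability. So the value is positive exactly when the board is solvable in Push-1. Our questions lie between these two.

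## 3 Elementary Gadgets

In the figures, `#` marks a block that lies in a 2×2 cluster of such blocks. These blocks never move, and we call them *wall*. Every figure is surrounded by wall, except where corridors leave it. All other cells are *floor*. Capital letters are *loose* blocks standing on the floor, and small letters name cells.

We use one observation throughout:

> (∗) A block can be pushed horizontally only if both of its horizontal neighbors are floor, and likewise vertically.

In particular, a block in a plain corner is stuck. Also, no block can turn into a side corridor whose entrance faces a wall. We call such a side corridor a *passage*.

### 3.1 Junction Gadget

The *Junction* in Fig. 1 has a vertical stem, a horizontal bar with two arms, and two passages.

```
# # # # # # # # #
. . . . j . . . .
# . # # . # # . #
# . # # . # # . #
# . . . . # # . #
# # # # . . . . #
# # # # . # # # #
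```
*Figure 1: Junction gadget.*

**Lemma 2.** *The robot can take a block from the stem to either arm, or from one arm to the other. No block can go from the bar to the stem. With a block on $j$, the robot can still walk between all three ends.*

**Proof:** Repeated pushes up the stem bring the block to $j$, and the passages then lead to either side of it. The bar has wall above it, so (∗) keeps blocks in the bar. ∎

A Junction has three uses. It is a *branch* if the stem is incoming and both arms are outgoing. It is a *merge* if the stem and one arm are incoming. It is a *turn* if the stem is incoming and one arm is walled off just outside the figure.

A *track* is a corridor that changes direction only at turns, and does so at least once. The robot can move a block forward along a track with certainty, but never backward past a turn. The robot itself may walk in both directions.

### 3.2 Coin Gadget

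```
# # # # # z # #
# . . . . . # #
# . # # # . # #
# . # # # . # #
# . # # . . # #
x . . . h e # #
# # # # . . # #
# # # # y # # #
```
*Figure 2: Coin gadget. Cell $h$ means heads and $e$ means tails.*

**Lemma 3.** *Suppose a single block enters a Coin at $x$. Under either law, every rightward push from the left of $h$ is as likely to leave the block on $h$ as on $e$. From $h$, the robot can take the block to $y$ or to $e$. From $e$, it can take the block to $z$, and to no other end.*

**Proof:** The cells $h$ and $e$ are the last two of the free range, and both laws give them equal probability. A block on $h$ may be pushed right, or pushed down after a walk through the passage. A block on $e$ may be pushed up from the cell below it. It can never leave that column, which has wall along its right side. ∎

Thus the robot may always treat heads as tails, but not the reverse.

### 3.3 Lock Gadget

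Fix an integer $\ell\ge2$. A *shaft* is a straight dead-end corridor of $\ell^2$ cells. Its *mouth* is the floor cell just outside it.

A robot that starts outside a shaft is never deeper in it than a block that lies in the shaft or on the mouth. This is because it cannot walk past a block, and it ends each push behind the block it has pushed. So a block in a shaft never comes out, and we call it *lost*. Also, a block on the mouth is never pushed from inside the shaft.

The *Lock* in Fig. 3 has two shafts, with mouths $a$ and $d$. It serves two blocks. The *runner* travels from $x$ to $b$ and then down to $y$. The *key* travels from $p$ down to $c$ and then to $q$.

```
# # # # # p # # #
# . . . . . # # #
# . # # # . # # #
# . # # # . # # #
# . # # . . # # #
x . . . b a > > >
# # # # . . # # #
# # # # . . # # #
< < < < d c . . q
# # # # y # # # #
```
*Figure 3: Lock gadget. The rows of arrows are shafts.*

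A lucky stop can defeat the Lock. Call the outcome of a push a *fluke* if the block comes to rest

1. on $b$ or $a$, after a rightward push made while $a$ was empty;
2. on $d$, after a leftward push; or
3. on one of the first $\ell$ cells of a previously empty shaft.

The runner's *territory* is the row from $x$ to $b$ together with the column through $b$. The key's territory is the column through $a$ together with the row from $c$ to $q$.

**Lemma 4.** *(a) If no fluke occurs, neither block leaves its territory within the Lock except by being lost, and the runner reaches $b$ from the left only while the key is on $a$.*

*(b) If the key is on $a$, the robot can take the runner from $x$ to $y$, and afterwards take the key to $q$.*

**Proof:** (a) By (∗), a block can switch between horizontal and vertical motion only at $a$, $b$, $c$, or $d$.

The key on $a$ cannot be pushed left, since that push would come from a shaft. If it is pushed right, it is lost. If the key is pushed left past $c$, it either stops on $d$, which is a fluke, or is lost.

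Likewise, the runner on $d$ cannot be pushed right, and is lost if it is pushed left. If the runner is pushed right while $a$ is empty, then it stops short of $b$, or there is a fluke, or it is lost.

(b) The robot pushes the runner until the key stops it on $b$. It takes the passage to the cell above $b$ and pushes the runner down to $y$. Later it pushes the key down to $c$, walks to $d$, and pushes the key right. ∎

### 3.4 No-Return Gadget

```
# y # # # # # # # x #
# . # # . . . # # . #
# . # # o X . . . . #
# . . . Y . # # # # #
# # # . Z . # # # # #
# # # # # # # # # # #
```
*Figure 4: No-Return gadget.*

**Lemma 5.** *A robot that approaches a No-Return gadget only from $x$ can reach $y$ with certainty. However it does so, it cannot then return through the gadget to $x$.*

**Proof:** The robot walks around to $o$, pushes $X$ right, pushes $Z$ left, pushes $Y$ up, and leaves.

Conversely, any route to $y$ moves $Y$. If the first push of $Y$ is leftward, it plugs the corridor to $y$. So that push is vertical, which requires that $o$ hold no block and that $Z$ has moved. To move $Z$, the robot must first move $X$. There are three possibilities for the first push of $X$.

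1. *Left.* Then $X$ is stuck on $o$ for as long as $Y$ is in place.
2. *Down.* Then $X$ keeps the robot from the cell to the right of $Z$, so $Z$ cannot move.
3. *Right.* Then $X$ plugs the corridor to $x$, and further pushes only drive it into the corner.

Only the third lets the robot through. ∎

## 4 Exit Component

The *Exit* in Fig. 5 lets the robot reach $t$ once it has delivered a key along a track to $p$. The robot can also walk down that track without a key, so a simple lock would not suffice.

```
# v # # u # # # # p # # # #
# U . E . # # # # . # # # #
# . C B D R . . b a > > > >
# # . F . # # . # # . # # #
# # # . # # # . # # . # # #
# # # . # # # . . . . # # #
# # t . # # # # # # # # # #
# # # . # # # # # # # # # #
# # # # # # # # # # # # # #
```
*Figure 5: Exit component. The row of arrows is the corridor $Q$.*

Two connections are not drawn.

- A passage leaves the track above $p$ and leads through a No-Return gadget $G_1$ to $u$.
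- The corridor $Q$ runs straight for $\ell^2$ cells. It then continues, by plain corners, beneath the figure and up its left side, and leads through a No-Return gadget $G_2$ to $v$.

These connections do not cross. None of the 13 loose blocks of the Exit can get into the track, by (∗). We define flukes here as in the Lock, counting $Q$ as a shaft.

**Lemma 6.** *If a block is brought to $p$ while the Exit is untouched, the robot can reach $t$ with certainty. If no block is brought to $p$ and no fluke occurs, the robot cannot reach $t$.*

**Proof:** Given a key, the robot pushes it down to $a$ and walks through $G_1$. It pushes $D$ down, and pushes $R$ right until the key stops it on $b$. It takes the lower passage into $Q$ and walks through $G_2$. Finally it pushes $U$ down, $C$ down, $B$ right, and $F$ to the bottom of its column, and steps to $t$.

Now suppose that there is no key and no fluke. To reach $t$, the robot must move $F$. While $B$ is in place, $C$ and $D$ can move only down, and this permanently fills the cells beside $F$. So $B$ moves before $F$ does. Block $F$ prevents that move from being vertical. Hence both $C$ and $D$ are pushed down before $B$ moves.

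Consider the play up to the first move of $B$. The robot cannot break in from the right, because $D$ stands behind $R$. Having entered only by $v$, it cannot reach the cell above $D$, since pushing $E$ leaves $E$ stuck there. Having entered only by $u$, it cannot reach the cell above $C$, since pushing $E$ leaves $E$ stuck there against $U$. So it must pass through both $G_1$ and $G_2$.

If it passes $G_2$ first, it is shut in forever, by Lemma 5. If it passes $G_1$ first, its only way out is to push $D$ down and push $R$ beyond the entrance of the lower passage. Then $R$ rests on $b$, on $a$, or in $Q$. The first two cases are flukes. In the third, $R$ plugs the only route to $G_2$. ∎

## 5 Token Networks

A *network* is a directed graph whose vertices we call *rooms*. Each connected component holds one *token*. One of these is the *main* token, and one room of its component is the *goal*. A player moves one token at a time along an arc. There are three kinds of arcs.

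1. A *plain* arc may always be taken.
2. A *guarded* arc has a *guard*, which is a room of another component. The arc may be taken only while the guard holds a token.
3. A *toss* is a forked arc that leads to a *heads* room or a *tails* room, each with probability 1/2. There must be a plain arc from the heads room to the tails room.

The *value* of a network is the largest probability with which the player can bring the main token to the goal.

To draw a network, we add a *link* from the middle of each guarded arc to its guard. The network is *planar* if it comes with such a drawing that has no crossings. We may assume that the drawing is connected, by discarding the parts not connected to the main token.

**Lemma 7.** *Given a planar network of value $V$ and an integer $\ell\ge 2$, one can build a board whose value $V'$ satisfies*

$$V\;\le\;V'\;\le\;1-(1-\delta)^m(1-V).$$

*Here $m$ is the number of tokens plus 13. Under the uniform law, $\delta=2/\ell$. Under the geometric law with $\ell=2$, $\delta=31/32$. The construction takes time polynomial in $\ell$ and the size of the network.*

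**Proof:** *Construction.* Each room becomes a cycle of tracks, with a branch for each outgoing arc and a merge for each incoming arc. The arcs and links are replaced as follows.

- A plain arc becomes a track.
- A toss becomes a track into a Coin, with tracks from $y$ to the heads room and from $z$ to the tails room.
- A guarded arc becomes a track into a Lock at $x$ and a track out of it at $y$.
- A link becomes a detour that branches off the guard's cycle, passes through the Lock from $p$ to $q$, and merges back into that cycle.

One more branch leads from the goal's cycle to the Exit.

Branches and merges may be placed around a cycle in any order and on either side. Gadgets may be reflected, and the ends of a Lock occur in the cyclic order $x,p,q,y$. So the drawing can be followed without crossings. Take an orthogonal grid drawing of polynomial size, and scale it by $O(\ell^2)$ to make space for gadgets and walls.

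Choose the cell $j$ of one turn in each cycle as that room's *home*. Each token becomes a block on the home of its room, so there are $m$ loose blocks in all. The robot starts on an empty cell of some cycle.

*Lower bound.* While all tokens are on homes, the robot can reach every track, by Lemma 2 and because empty Locks join the components. By Lemmas 2 and 3, it can imitate a plain move or a toss, taking a token from home to home.

For a guarded move, the robot takes the guard's token into the detour and pushes it down from $p$. If the token overshoots $a$, the robot brings it around through $q$ and tries again. With probability 1, the token eventually stops on $a$. The robot then applies Lemma 4(b) and returns both tokens to homes.

When the main token reaches the goal, the robot applies Lemma 6. Hence $V'\ge V$.

*Upper bound.* We first read a play without flukes as a play of the network. A token is counted as taking

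- a plain arc, when it reaches the first turn of that arc's track;
- a guarded arc, when it first reaches $b$ on its way through the Lock;
- a toss, when it first rests on $h$ or $e$ on its way through the Coin.

After reaching $b$ or $h$, a token may be pushed back along its row, but not past the preceding turn. It keeps its new room while this happens. If it gets from $h$ to $e$, it has taken the arc from heads to tails. A lost or stuck token remains in its last room.

By Lemmas 2, 3, and 4(a), no token leaves the tracks of its component except by being lost, and every move we count is legal in the network. By Lemma 6, the robot does not reach $t$ before the main token reaches the goal. We consider only the play before that happens.

Call an outcome of a push *critical* if it is a fluke or if it sends a new block into a shaft. We claim that, if there has been no fluke so far, a critical outcome is a fluke with conditional probability at most $\delta$.

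The shaft in question is either empty or holds just the other block of the same Lock. In the second case that block lies beyond the first $\ell$ cells. Under the uniform law, the conditional probability is at most $(\ell+2)/\ell^2$ in the first case and $2/(\ell+2)$ in the second. Both are at most $2/\ell$. Under the geometric law with $\ell=2$, the critical outcomes form a final segment of the range with at most six cells. The last of these is not a fluke, and it has conditional probability at least $2^{-5}$. This proves the claim.

Now fix a strategy. Define a modified game in which every critical outcome is redrawn from the critical outcomes that are not flukes, in proportion to their probabilities. In this game all moves are legal in the network, and tosses are fair by Lemma 3. So the network value of the current position never increases in expectation. The main token therefore reaches the goal with probability at most $V$.

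Each critical outcome that is not a fluke loses a block, so a history without flukes contains at most $m$ of them. Such a history is thus at least $(1-\delta)^m$ times as likely in the real game as in the modified one. It follows that, for every $k$, the robot fails to reach $t$ within $k$ moves with probability at least $(1-\delta)^m(1-V)$. ∎

## 6 2D Crossovers

Tracks cannot simply cross, because a block could stop on the crossing and change direction. We remove crossings within the network instead.

A *door* is a component with two rooms, *open* and *shut*. It has a plain arc from open to shut. It also has an arc from shut to open, guarded by a room of the main token called the door's *switch*. So a door can be shut at any time, but can be opened only while the main token is in its switch.

The *Crossover* has five rooms for the main token and four doors, placed as in Fig. 6. The switches of doors 1, 2, 3, 4 are $W,S,N,E$, respectively. Initially doors 3 and 4 are open, and the others are shut.

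```
                  north exit
         door 3       N       door 4
west entrance    W    M    E    east exit
         door 1       S       door 2
                south entrance
```

| Arcs | Guards |
|---|---|
| west entrance → $W$ | 3 shut |
| south entrance → $S$ | 1 shut |
| two arcs $S\to M$ | western arc: 1 open; eastern arc: 2 shut |
| two arcs $M\to N$ | western arc: 3 open; eastern arc: 4 shut |
| $M\to E$ | 2 open |
| $N$ → north exit | 4 open |
| $W\to M$, $M\to S$, $N\to M$, $E$ → east exit | none |

*Figure 6: The Crossover and its arcs.*

Draw $M\to S$ between the two arcs $S\to M$, and $N\to M$ between the two arcs $M\to N$. Each door then has three links, all going to the boundary of its own quadrant. A door or its mirror image has its three links in the required cyclic order, so the Crossover is planar.

**Lemma 8.** *The main token can pass through a Crossover from west to east and from south to north, any number of times and in any order. It can never pass from west to north or from south to east.*

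**Proof:** To go from south to north, shut doors 1 and 2 and pass through $S,M,N$.

To go from west to east, shut door 3, enter $W$, and open door 1. Go through $M$ to $S$, open door 2, and return by the western arc. Shut door 4, go to $N$ by the eastern arc, open door 3, and return to $M$. Go to $E$, open door 4, and leave. Both traversals leave doors 3 and 4 open, so they can be repeated.

Suppose the token enters from the south. Door 1 is then shut, and it stays shut because $W$ is out of reach. So every move from $S$ to $M$ is made with door 2 shut. That door can be opened only from $S$, so it is shut whenever the token is in $M$. The token never reaches $E$.

Suppose the token enters from the west. Door 3 is then shut until the token's first visit to $N$. That visit must use the eastern arc, so door 4 is shut. It stays shut until the token is in $E$, from which the only way on is east. ∎

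## 7 Complete Reduction

A *program* is a flowchart over Boolean variables, each of which is assigned before it is tested. Its instructions are assignments of constants, tests, free choices of the player, tosses, *win*, and *halt*. A toss is fair, except that the player may treat heads as tails. The *value* of a program is the largest probability of winning.

**Lemma 9.** *A program can be turned in polynomial time into a planar network of the same value.*

**Proof:** The main token walks through the flowchart. Give each assignment instruction $I$ a door $D_I$, initially shut.

An assignment $I$ to a variable $x$ becomes a path. The path has one arc guarded by "$D_J$ shut" for each assignment $J$ to $x$, and then passes through the switch of $D_I$. A test of $x$ becomes a choice among arcs guarded by "$D_J$ open," one for each assignment $J$ to $x$. Each leads to the branch for the value that $J$ assigns.

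At a test of $x$, the only door of $x$ that can be open is that of the latest assignment, and the player can ensure that it is open. So the network has the value of the program.

Insert plain arcs so that the main token's guarded arcs, switches, and tosses share no rooms. A door, together with its links, its switch, and the arcs it guards, forms a cycle with trees attached. Draw it in its own disk, with the main token's rooms on the boundary. Do the same for each toss, together with its arc from heads to tails.

Draw the remaining arcs outside the disks. Only plain arcs of the main token now cross. Subdivide them so that each has at most one crossing, and replace each crossing by a Crossover or its mirror image. By Lemma 8, the value is unchanged. ∎

It remains to make these one-sided tosses act as an opponent.

**Lemma 10.** *Let $L$ be a language in EXPTIME. From an input of length $n$, one can build in polynomial time a program and an integer $T\ge2^n$ such that the program has value at least $1-2^{-T}$ if the input is in $L$, and at most $2^{-T}$ otherwise.*

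**Proof:** EXPTIME equals alternating polynomial space [CKS81]. So the input determines a game of exactly $T=2^{\mathrm{poly}(n)}\ge 2^n$ rounds, with positions of polynomial length, which the player can win if and only if the input is in $L$. In each round the player picks a bit, and then an opponent picks a bit. Circuits of polynomial size compute the next position and, at the end, the winner.

Put $\eta=2^{-3T}$ and $w=2^{-T}\eta^T$. A *trial* consists of $3T$ tosses, and it *fails* if all are treated as tails. The player can make it fail with probability $\eta$ or with probability 1, but never with probability below $\eta$. The program is as follows.

1. Make $T+3T^2$ tosses. If all are heads, win. This has probability $w$.
2. Set up the initial position and play $T$ rounds. In each round the player picks a bit, and a trial is run.
   - If it fails, the opponent's bit is 1.
   - Otherwise a second trial is run. If that one fails, the opponent's bit is 0.
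   - If neither fails, abandon the game and go to step 1.
3. If the player has lost the game, halt. If the player has won it, run a trial. Halt if the trial fails, and otherwise go to step 1.

All counters have polynomially many bits, so the flowchart has polynomial size.

For a position with $h$ rounds left, let $\lambda$ be the least probability of never returning to step 1. When $h=0$, it is $\eta$ for a won position and 1 for a lost one.

When $h>0$, fix the player's bit. Let $\lambda_0$ and $\lambda_1$ belong to the positions reached by the opponent's two replies. The player should make the second trial fail as rarely as possible, but may prefer to make the first one fail. So the best result for this bit is

$$\phi=\eta\lambda_1+(1-\eta)\min(\lambda_1,\eta\lambda_0),$$

and $\lambda$ is the smaller of the two values of $\phi$. Note that

$$\phi\ge\eta\lambda_1,\qquad \phi\le\eta(\lambda_0+\lambda_1),\qquad \phi\ge\min(\lambda_1,\eta\lambda_0).$$

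Induction on $h$ gives three bounds.

- *Every position has $\lambda\ge\eta^{h+1}$.* This follows from the first inequality.
- *A winning position has $\lambda\le2^h\eta^{h+1}$.* Pick a bit for which both replies lead to winning positions, and use the second inequality.
- *A losing position has $\lambda\ge\eta^h$.* For either bit, some reply leads to a losing position. If reply 1 does, use the first inequality. If reply 0 does, use the third, together with $\lambda_1\ge\eta^h$ from the first bound.

Now let $\lambda$ refer to the initial position. The value $V$ of the program satisfies $V=w+(1-w)(1-\lambda)V$, so

$$V=\frac{w}{w+(1-w)\lambda}.$$

If the input is in $L$, then $\lambda\le2^T\eta^{T+1}=2^{-T}w$, and so $V\ge1-2^{-T}$. Otherwise $\lambda\ge\eta^T=2^Tw$, and so $V\le w/\lambda\le2^{-T}$. ∎

**Theorem 1.** *Under the uniform law, for every fixed $\varepsilon$ with $0<\varepsilon<1/2$, it is EXPTIME-hard to distinguish boards of value at least $1-\varepsilon$ from boards of value at most $\varepsilon$. In particular, deciding whether the value is at least 1/2 is EXPTIME-complete.*

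**Proof:** Apply Lemmas 10, 9, and 7, with $\ell=\lceil4m/\varepsilon\rceil$. For all but finitely many inputs, $2^{-T}\le\varepsilon/2$. An input in $L$ then gives a board of value at least $1-\varepsilon$. Any other input gives value at most $1-(1-\varepsilon/2)^2\le\varepsilon$. Membership in EXPTIME was noted in Section 2. ∎

**Theorem 2.** *Under the geometric law, deciding whether the value is at least a rational number $\theta$, given in binary, is EXPTIME-complete.*

**Proof:** Use the same lemmas with $\ell=2$, and put $\theta=1-32^{-m}/4$. An input outside $L$ gives value at most $1-32^{-m}/2<\theta$. An input in $L$ gives value at least $1-2^{-T}$. This is at least $\theta$ for all large $n$, because $m$ is polynomial in $n$ and $T\ge2^n$. ∎

## 8 Winning with Probability 1

On the boards built from inputs in $L$, the robot's chance of failure is doubly exponentially small. We now show that the problem falls to PSPACE when that chance must be zero.

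A board of $n$ cells has $N\le n2^n$ configurations. For a move $\mu$, let $f(\mu)$ be its outcome with the longest slide, or its only outcome if $\mu$ is a step. Write $x\leadsto y$ if the robot can get from configuration $x$ to configuration $y$ with probability 1. This relation is transitive.

We define relations $P_0\subseteq P_1\subseteq\cdots$ on configurations. The relation $P_0$ is equality. The relation $P_{k+1}(x,y)$ holds if there is a path from $x$ to $y$ in which each step $u\to v$ is of one of three types:

1. $P_k(u,v)$ holds.
2. $v=f(\mu)$ for a move $\mu$ at $u$.
3. $v$ is an outcome of a move $\mu$ at $u$, and $P_k(f(\mu),x)$ holds.

In the third type, $x$ is the start of the whole path.

**Lemma 11.** *If $P_k(x,y)$ holds, then $x\leadsto y$.*

**Proof:** We use induction on $k$ and along the path. Steps of type 1 are covered by the induction on $k$, and steps of type 2 by Lemma 1.

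For a step of type 3, we already know that $f(\mu)\leadsto x\leadsto u$. The robot plays $\mu$ at $u$. If the outcome is not $v$, it goes to $f(\mu)$ by Lemma 1, returns to $u$, and tries again. With probability 1, it eventually obtains $v$. ∎

The point of the definition is that logarithmically many levels suffice. Call a configuration *final* if the robot is on $t$.

**Lemma 12.** *If configuration $x$ has value 1, then $P_K(x,g)$ holds for some final $g$, where $K=3\lfloor\log_2N\rfloor+4$.*

**Proof:** Call a move *safe* if all its outcomes have value 1. From a configuration $u$ of value 1, an optimal strategy uses only safe moves until it reaches $t$. So some sequence of safe moves and outcomes leads from $u$ to a final configuration. Let $d(u)$ be the least length of such a sequence.

Let $C$ be a nonempty set of nonfinal configurations of value 1. Choose $u\in C$ with the least $d(u)$. Choose a safe move $\mu_C$ at $u$ that has an outcome $v$ with $d(v)<d(u)$. Define the *exit* $e(C)$ to be $f(\mu_C)$ if that lies outside $C$, and to be $v$ otherwise. In both cases the exit lies outside $C$ and has value 1.

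Partition the nonfinal configurations of value 1 into singletons. Let each part point to the part containing its exit, unless the exit is final. While the pointers contain a cycle, merge the parts on that cycle into one new part, and call them its *children*. At the end, the pointers lead from every part to a final exit.

*Claim.* If $C$ is a part at any stage and $|C|<2^k$, then $P_{3k}(y,z)$ holds for all $y\in C$ and $z\in C\cup\{e(C)\}$.

The claim is vacuous for $k=0$. Assume it for $k$, and let $|C|<2^{k+1}$. By repeatedly passing to a largest child, we obtain a chain

$$\{r\}=C_0\subset C_1\subset\dots\subset C_j=C.$$

Call the children of $C_{i+1}$ other than $C_i$ *light*. A light child has size at most $|C|/2<2^k$. So $P_{3k}$ joins each of its members to all its members and to its exit.

First, $P_{3k+1}(y,r)$ holds for every $y\in C$. Indeed, from a member of $C_{i+1}\setminus C_i$, steps of type 1 follow the exits of the light children around their cycle into $C_i$. Repeating this leads to $r$.

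Second, $P_{3k+2}(r,z)$ holds for every $z\in C\cup\{e(C)\}$. Suppose that the paths allowed for $P_{3k+2}$ lead from $r$ to every member of $C_i$, as they do for $i=0$. If $f(\mu_{C_i})\notin C_i$, then a step of type 2 reaches $e(C_i)$. Otherwise $P_{3k+1}(f(\mu_{C_i}),r)$ holds by the previous paragraph, and a step of type 3 reaches $e(C_i)$. If $i<j$, steps of type 1 then lead around the cycle to every member of every light child of $C_{i+1}$. Induction on $i$ gives the assertion.

Passing through $r$ now gives $P_{3k+3}(y,z)$, which proves the claim.

Finally, apply the claim with $k=\lfloor\log_2N\rfloor+1$ to the parts that remain at the end. Following their exits from $x$ gives a path of type 1 steps to a final configuration. ∎

**Theorem 3.** *Under either law, deciding whether a board has value 1 is PSPACE-complete.*

**Proof:** By Lemmas 11 and 12, it suffices to test $P_K(x,g)$ for the initial configuration $x$ and each final $g$. Each $P_{k+1}(x,y)$ is a reachability question in a graph on $N$ vertices, whose arcs can be tested by calls to $P_k$. Savitch's algorithm [Sav70] answers it in space $O(\log^2N)$, plus the space for one such call. There are $O(\log N)$ levels, so the total space is $O(\log^3N)=O(n^3)$.

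For hardness, simulate a polynomial-space machine by a program without tosses. The program has value 1 if the machine accepts, and value 0 otherwise. Apply Lemmas 9 and 7, with $\ell=4$ under the uniform law and $\ell=2$ under the geometric law. The resulting board has value 1 exactly when the machine accepts. ∎

## 9 Summary

Table 1 places these results beside the two extremes. In every line the board is 2D, all blocks are movable unit squares, and the robot pushes one block at a time while seeking a path to $t$. The boldface lines are new.

| Sliding | Question | Complexity |
|---|---|---|
| min (Push-1) | solvable? | PSPACE-complete [DL25, MIT25] |
| max (PushPush) | solvable? | PSPACE-complete [DHH04] |
| **uniform** | **value ≥ 1/2?** | **EXPTIME-complete** |
| **uniform** | **value ≥ 1−ε, or ≤ ε?** | **EXPTIME-hard** |
| **geometric** | **value ≥ θ, for θ in binary?** | **EXPTIME-complete** |
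| **uniform or geometric** | **value = 1?** | **PSPACE-complete** |
| geometric | value ≥ 1−ε, or ≤ ε? | open |

*Table 1: Pushing-block problems, by sliding rule.*

Our reduction does not settle the last line. Under the geometric law, a fluke has constant probability however long the shaft is, and the robot can try for one with many different blocks. A gadget that makes every failed attempt fatal would be a natural next step.
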